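# Minimum Cuts Determine the Optimal Estimation Error in Dynamic Multi-Hop Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ nodes that track one another's Gaussian random walks over a collision channel. The topology is redrawn in every slot, each link being present independently with its own arbitrary probability. We show that the minimum time-average estimation error is governed by the value $\Phi$ of a convex program over minimum cuts. With $\sigma^2$ the innovation variance: (i) every policy has error $\Omega(\sigma^2\Phi)$, even if it is centralized and knows the future; (ii) on every such network, a decentralized policy that only forwards samples has error $O(\sigma^2\Phi\log^2M)$; and (iii) on every fixed connected graph, a deterministic policy has error $O(\sigma^2\Phi)$. All constants are absolute. In particular, they do not depend on degrees, diameter or link probabilities.

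**Index Terms:** Remote estimation, age of information, dynamic networks, decentralized scheduling, minimum cuts

## 1. Introduction

Sensor fields, robot teams and vehicle fleets need every node to hold a current picture of all the others. Chen, NaderiAlizadeh, Ribeiro and Saeedi Bidokhti [1, 2] formalized this task for random-walk sources and proposed a graph-based learning method for it. They identified near-optimal decentralized operation of dynamic multi-hop networks as an open problem. Their theorems compare the outputs of a policy on different graphs, but do not compare its error with the optimum. Such a comparison faces three obstacles. (i) *Benchmark:* the optimal error is unknown, even in order of magnitude. (ii) *Routing:* a cut may be crossed often although each of its links is rare, so waiting for a prescribed link is too slow. (iii) *Contention:* a sender sees neither its receiver's cache nor the competing transmissions.

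On the first obstacle, single-hop estimation and its relation to the Age of Information (AoI) are studied in [3, 4]. For multi-hop networks, [5] bounds the all-to-all AoI when one node transmits at a time. The work [6] optimizes randomized policies on given unicast paths and offers centralized heuristics for broadcast. The freshness guarantees in [7] let one call carry everything a node knows, and the gossip analyses in [8, 9] concern one source and given rates. With one packet per message on a fixed graph, completion time and throughput are tied to low-degree spanning trees [10, 11]. Those criteria reflect the worst-placed node, whereas the error in [1] is an average.

On the second obstacle, opportunistic relaying is well understood for unicast traffic under homogeneous mobility [12, 13]. Network coding spreads many messages quickly in dynamic networks [14], while natural forwarding rules can be polynomially slow under adversarial dynamics [15]. On the third, random delays control congestion along prescribed paths with reliable links [16]. We know of no earlier policy shown to be near-optimal for all-to-all estimation under arbitrary link probabilities.

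The main contributions are:

1. We give a minimum-cut lower bound for all policies. It also shows that transmitting linear combinations of samples cannot beat the cut benchmark.
2. We construct a decentralized policy within a factor $O(\log^2M)$ of this bound on every network with independent links. It combines a relay hierarchy of logarithmic depth with a martingale argument that controls congestion under collisions.
3. For fixed graphs we remove the logarithms and express the optimum through vertex cuts.

We borrow several ideas. Splitting off edges is a standard route to multicast packing theorems [17, 18]. Random walks along a flow are also standard; see [19] for a recent use in static networks. The fixed-graph argument is a weighted form of the connection between toughness and low-degree trees [20, 21].

## 2. System Model

Let $\mathcal V=\{1,\dots,M\}$ with $M\ge16$. In each slot, the link $e=\{u,v\}$ is present with probability $p_e\in[0,1]$, independently across links and slots. The links with $p_e>0$ form a connected graph, but individual snapshots need not be connected. Each node sees its own current links. This model includes fixed graphs ($p_e\in\{0,1\}$) and graphs resampled from a graphon with fixed node labels, at any density.

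Sources and channel follow [1, 2]. Node $j$ observes $\zeta^{(j)}_{k+1}=\zeta^{(j)}_k+\Lambda^{(j)}_k$, with $\zeta^{(j)}_0=0$ and i.i.d. $\mathcal N(0,\sigma^2)$ innovations. Every node caches the freshest sample it has of each source. In each slot it may send one cached sample to one current neighbor. Transmissions fail if they have the same receiver or use one link in opposite directions. Delivery takes one slot, and the sender learns the outcome. Besides the source index and time stamp, we let a packet carry one node index as a *label*.

The estimate $\hat\zeta^{(i)}_{j,k}$ is the sample of $j$ cached at $i$ in slot $k$, and $h_{ij}(k)$ is its age. The average sum of estimation errors (ASEE) is

$$L^\pi=\limsup_{K\to\infty}\frac1{M^2K}\sum_{k=1}^K\sum_{i,j}\mathbb E\big(\hat\zeta^{(i)}_{j,k}-\zeta^{(j)}_k\big)^2 .$$

A policy is *decentralized* if each node acts on its own observations, the slot index, private randomness, and tables computed offline from $p$. It is *oblivious* if its decisions are independent of the sources. In that case the mean squared error of a pair is $\sigma^2\mathbb Eh_{ij}(k)$ [2, Lemma 1].

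For link weights $x$ and $A\subset\mathcal V$, let $x(\delta A)$ be the weight of the links leaving $A$. Let $\lambda_x(i,j)$ be the minimum weight of a cut separating $i$ from $j$. Define

$$\mathcal X(p)=\{x:\ 0\le x_e\le p_e,\ \ x(\delta\{v\})\le1\ \ \forall e,v\},\qquad \Phi=\min_{x\in\mathcal X(p)}\frac1M\sum_{i\ne j}\frac1{\lambda_x(i,j)}. \tag{1}$$

The sum is over ordered pairs. Since $\lambda_x$ is concave in $x$, this is a convex program.

## 3. Proposed Forwarding Framework

Fix a rational $x\in\mathcal X(p)$ with $\lambda_{\min}:=\min_{i\ne j}\lambda_x(i,j)>0$. The policy has three components: channel access (Section 3.1), a relay hierarchy (Section 3.2), and token forwarding (Section 3.3). Its guarantees are stated in Section 3.4.

### 3.1 Channel Access

Group the slots into *steps* of two slots. In the first slot of a step, nodes may address only higher-indexed nodes, and in the second only lower-indexed nodes.

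In each step, node $u$ chooses one of the two slots with a fair coin. In that slot it marks each present, eligible link $e$ with probability $x_e/(2p_e)$. If exactly one link $\{u,v\}$ is marked, it transmits to $v$ and we write $J_u=v$. Otherwise it is silent.

In a given slot each link is examined by only one endpoint, so the variables $J_u$ are independent. Let $q_{uv}=\mathbb P(J_u=v)$, and let $\rho_{uv}$ be the probability that $u$ transmits to $v$ successfully. Union bounds give

$$\frac{x_{uv}}8\le q_{uv}\le\frac{x_{uv}}4,\qquad \rho_{uv}\ge\frac34q_{uv}\ge\frac{x_{uv}}{16}. \tag{2}$$

### 3.2 Relay Hierarchy

We use nonnegative flows on directed arcs, with one sink and possibly several *origins*. The *supply* of an origin is its net outflow, and the *value* of the flow is the total supply. Put $H=\lceil32\ln M\rceil+1$.

**Lemma 1** (Relay hierarchy). Fix a source $j$, and write $\lambda_b=\lambda_x(j,b)$ and $\lambda_j=\infty$. There are a partition of $\mathcal V\setminus\{j\}$ into possibly empty layers $\mathcal B_1,\dots,\mathcal B_H$, and acyclic flows $g_{j,b}$ with sink $b$ and value $\lambda_b/6$, such that for every $\ell$:

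(a) if $b\in\mathcal B_\ell$, every origin $a$ of $g_{j,b}$ lies in $\{j\}\cup\mathcal B_{\ell+1}\cup\dots\cup\mathcal B_H$ and has $\lambda_a\ge\lambda_b$;

(b) $\sum_{b\in\mathcal B_\ell}g_{j,b}(u,v)\le x_{uv}$ for every arc $(u,v)$.

Thus every node is fed, at a constant fraction of its minimum cut, by nodes that are at least as well connected to the source. At most $H$ such feeds separate it from the source.

### 3.3 Token Forwarding

Call $\gamma=(j,b)$ a *session*. A *token* of this session is an obligation to move the freshest sample of $j$ toward $b$. A node only needs to count its tokens of each session.

The *weight* of a token of session $\gamma$ on the arc $(u,v)$ is $w_\gamma(u,v)=g_\gamma(u,v)/(16\rho_{uv})$, taken as zero if $x_{uv}=0$. It is at most one by (2). The *load* of $(u,v)$ is the total weight on that arc of the tokens at $u$. Let $Q=\lceil\beta\ln M\rceil$ for a large absolute constant $\beta$. In every step, node $u$ does the following.

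1. **Forward.** If $J_u=v$, it selects at most one of the tokens it held at the start of the step. Each token of session $\gamma$ is selected with probability $w_\gamma(u,v)/Q$. For a token of $(j,b)$, it sends its freshest sample of $j$ with label $b$, and the token moves to $v$ upon success. If no token is selected, it sends its own sample without a label.
2. **Launch.** It creates at most one token. The token belongs to $\gamma$ with probability $\mathrm{supply}_\gamma(u)/(128MH)$.
3. **Delete.** It removes the tokens whose sink is $u$. If one of its arcs has load above $Q$, an event we call an *overload*, it deletes all its tokens.

All tokens are also deleted at the end of each *epoch* of $T$ steps, where $T$ is fixed in Appendix C. Rule 3 makes the probabilities in Rule 1 sum to at most one. By Lemma 1(b), those in Rule 2 sum to at most $x(\delta\{u\})/128$.

### 3.4 Fundamental Analysis: Near-Optimality

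*1) A lower bound:* Besides the policies of Section 2, we consider *linear schemes*. In these, each packet is one real linear combination of the sender's observations and received packets. The schedule and coefficients are independent of the sources, and the estimators are arbitrary.

**Theorem 1** (Cut bound). Every policy satisfies $L^\pi\ge\sigma^2\Phi/6144$, even if it is centralized and knows all future source values and link states. The same bound holds for every linear scheme.

*2) Dynamic networks:* The next theorem is our main result.

**Theorem 2** (Decentralized near-optimality). There is an absolute constant $C$ with the following property. If $\max_ex_e\le4M^2\lambda_{\min}$, the policy of Sections 3.1–3.3 satisfies

$$\mathbb Eh_{ij}(k)\le\frac{CM\log^2M}{\lambda_x(i,j)}\qquad\text{for all }i\ne j\text{ and all }k. \tag{3}$$

For every $p$, a suitable such $x$ gives $L^\pi\le4C\sigma^2\Phi\log^2M$.

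By Theorem 1, central control, knowledge of the future and linear coding can each improve on this policy by at most a factor $O(\log^2M)$.

The benchmark contains no separate term for delay, for the following reason. A token leaves a node over whichever suitable link appears first. It therefore crosses a flow of value $\lambda$ in $O(QM/\lambda)$ steps on average, however rare the individual links are. Up to the factor $Q$, this is the time needed in any case to push $M$ samples through a cut of capacity $\lambda$.

*3) Fixed graphs:* For a connected graph $\mathcal G$, define

$$\Psi=\min\Big\{\sum_i\frac1{r_i}:\ r\in(0,1]^M,\ \ \sum_{D}\max_{i\in D}r_i\le2|S|\ \text{ for all nonempty }S\subseteq\mathcal V\Big\}, \tag{4}$$

where $D$ ranges over the components of $\mathcal G-S$.

**Theorem 3** (Optimal error on a fixed graph). If $p$ is the adjacency matrix of $\mathcal G$, then $\Psi\le2\Phi$, and a deterministic decentralized policy without labels has $L^\pi=O(\sigma^2\Psi)$. Hence the optimal ASEE is $\Theta(\sigma^2\Phi)=\Theta(\sigma^2\Psi)$, with absolute constants.

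## 4. Examples and Comparisons

*1) Rare links:* Split the nodes into two equal groups, with $p_e=1$ within groups and $p_e=M^{-2}$ between them. Taking $x_e=1/M$ within groups and $x_e=p_e$ between them makes every cut at least $1/4$. Thus $\Phi=\Theta(M)$, and our policy has error $O(\sigma^2M\log^2M)$. A packet assigned to a particular link between the groups would wait $M^2$ slots on average.

*2) Randomized baselines:* On a ring, $r\equiv1$ is feasible in (4), so the optimum is $\Theta(\sigma^2M)$. Consider an oblivious policy in which, given the past, each node sends each source with probability at most $R/M$. This includes uniform selection, and softmax selection with logits in an interval of length $\ln R$.

The nodes holding a sample of $j$ from after a given slot form an interval of the ring, whose expected size grows by at most $2R/M$ per slot. After $M^2/(16R)$ slots this size is at most $1+M/8$. For fixed $R$, these policies therefore have error $\Omega(\sigma^2M^2)$.

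*3) Transferability:* Attach $k\le M/2$ pendant nodes to one vertex of a clique on $M-k$ nodes. Taking $S$ to be that vertex shows $\Psi\ge k^2/2$. The choice $r=1$ on the clique and $r=1/k$ elsewhere is feasible, so $\Psi=\Theta(M+k^2)$. For $\sqrt M\ll k\ll M$, these graphs have the same graphon limit as the clique but a much larger optimal error. Convergence to a graphon alone thus does not control the ASEE.

Multiplicative closeness does control it. Suppose $p/R\le p'\le Rp$ for a rational $R\ge1$, and let $x$ be the design for $p$ in Theorem 2. Then $x/R\in\mathcal X(p')$ and $\Phi(p)\le R\,\Phi(p')$. By (3), the tables for $x/R$ are within a factor $O(R^2\log^2M)$ of optimal on every such $p'$. Only the local marking probabilities need to change.

## 5. Conclusion

Minimum cuts determine the optimal all-to-all estimation error up to a constant on fixed graphs, and up to $O(\log^2M)$ on all networks with independent random links. Decentralized forwarding attains these bounds. We have not determined whether a logarithmic loss is necessary in the dynamic case. Our policy also needs the link probabilities at design time, and its analysis does not cover correlated links.

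## Appendix A. Proof of Theorem 1

For $x\in\mathcal X(p)$ let $\kappa_i=\min\{x(\delta A):i\in A,\ |A|\le M/2\}$, so that $\kappa_i\le1$. The smaller side of a minimum $i$–$j$ cut contains $i$ or $j$, so $\lambda_x(i,j)\ge\min(\kappa_i,\kappa_j)$. Also, $\lambda_x(i,j)\le\kappa_i$ for the at least $M/2$ nodes $j$ outside a set attaining $\kappa_i$. Hence

$$\frac12\sum_i\frac1{\kappa_i}\le\frac1M\sum_{i\ne j}\frac1{\lambda_x(i,j)}\le2\sum_i\frac1{\kappa_i}. \tag{5}$$

Fix a policy, and let $N_e(K)$ count the packets delivered over $e$ in $K$ slots. A present link delivers at most one packet per slot. A node sends at most one and receives at most one. So $(\mathbb EN_e(K)/2K)_e\in\mathcal X(p)$, and we pass to a subsequence along which this vector converges to some $x$.

Fix $i$, a set $A$ attaining $\kappa_i$, and an integer $t\ge1$ with $\kappa_it\le M/16$. Put $n=M-|A|\ge M/2$. The expected number of packets entering $A$ is at most $(2\kappa_i+o(1))K$, and $2\kappa_it\le n/4$.

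For $j\notin A$ and $k\le K-t$, call $(j,k)$ *quiet* if node $i$ caches the same sample of $j$ in slots $k$ and $k+t$. Every replacement in its cache uses a new sample, which must have entered $A$. Each replacement makes at most $t$ pairs non-quiet. The expected number of non-quiet pairs is therefore at most $(1/4+o(1))nK$.

Each increment $\zeta^{(j)}_{k+t}-\zeta^{(j)}_k$ has square at least $t\sigma^2/4$ with probability above $0.61$. For large $K$, the expected number of pairs that are quiet and have such an increment is thus at least $nK/3$. No independence is used here.

For each such pair, the squared errors in slots $k$ and $k+t$ sum to at least $t\sigma^2/8$. Every error occurs in at most two pairs. So the time average of node $i$'s total error is asymptotically at least $nt\sigma^2/48\ge Mt\sigma^2/96$.

If $\kappa_i=0$, then $t$ is arbitrary and $L^\pi=\infty$. Otherwise take $t=\lfloor M/(16\kappa_i)\rfloor\ge M/(32\kappa_i)$. Summing over $i$ and using (5),

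$$L^\pi\ge\frac{\sigma^2}{3072}\sum_i\frac1{\kappa_i}\ge\frac{\sigma^2\Phi}{6144}.$$

For a linear scheme, condition on the schedule and coefficients. Reveal all sources up to slot $k$, all sources inside $A$, and the $m_k$ packets that enter $A$ in $(k,k+t]$. These determine everything known in $A$ at slot $k+t$. The $n$ outside increments have covariance $t\sigma^2I$, and conditioning on $m_k$ scalar Gaussian observations lowers its trace by at most $m_kt\sigma^2$. The time average of $\mathbb Em_k$ is at most $n/4+o(1)$. Node $i$'s total error is therefore asymptotically at least $3nt\sigma^2/4$, and we conclude as before. ∎

## Appendix B. Proof of Lemma 1

*Splitting off* two edges $uv,vw$ replaces them by $uw$; loops are deleted. We use the following theorem [22, 23]. In a multigraph with all degrees even, the edges at any vertex can be paired and split off so that the edge connectivity between every two other vertices is preserved.

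Scale $x$ so that all weights are even integers, and regard them as edge multiplicities. We maintain a multigraph with even degrees on a set $U\ni j$, starting from $U=\mathcal V$. Its edges represent edge-disjoint walks in the original multigraph, and the connectivity between $j$ and each $b\in U$ is $\lambda_b$. Let $n=|U|-1\ge1$.

For $u\in U\setminus\{j\}$, let $d(u)$ count its edges to vertices $v$ with $\lambda_v\ge\lambda_u$. Let $d^+(u)$ count those with $\lambda_v>\lambda_u$, and $d^-(u)$ those with $\lambda_v<\lambda_u$. A minimum cut between $u$ and $j$ leaves every $v$ with $\lambda_v>\lambda_u$ on the side of $j$. Therefore $d^+(u)\le\lambda_u$.

Call $u$ *good* if $d(u)\ge\lambda_u/3$, and *bad* otherwise. Every vertex $u\ne j$ has degree at least $\lambda_u$, so a bad vertex has $d^-(u)\ge2\lambda_u/3$. Counting each edge between unequal levels from both ends gives

$$\frac23\,\#\text{bad}\le\sum_u\frac{d^-(u)}{\lambda_u}\le\sum_u\frac{d^+(u)}{\lambda_u}\le\#\text{good}+\frac13\,\#\text{bad}.$$

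Hence at least $n/4$ vertices are good.

Select each good vertex independently with probability $1/4$. Retain a selected $b$ if at least half of the $d(b)$ edges counted above lead to unselected vertices. By Markov's inequality, a selected vertex is retained with probability at least $1/2$. Some outcome therefore has a retained set $\mathcal B$ with $|\mathcal B|\ge n/32$.

Each $b\in\mathcal B$ has at least $\lambda_b/6$ edges to vertices $a\in U\setminus\mathcal B$ with $\lambda_a\ge\lambda_b$. These edge sets are disjoint for different $b$. Direct the corresponding walks toward $b$, scale the resulting flow down to value $\lambda_b/6$, and cancel its cycles. Cancelling cycles does not change supplies. This defines $g_{j,b}$, and edge-disjointness gives (b).

Make $\mathcal B$ the next layer and split off its vertices one at a time. The origins remain in $U$, which gives (a). Each round multiplies $n$ by at most $31/32$, so $H$ rounds suffice. ∎

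## Appendix C. Proof of Theorem 2

Until the end of C.4, time is measured in steps. Within an epoch, time $t\in\{0,\dots,T\}$ means the moment after $t$ complete steps.

### C.1 Motion of one token

A node's choice $J_u$ does not depend on its tokens, and it transmits even when no token is selected. Thus, given the entire past, a token of session $\gamma$ at $u$ moves to $v$ with probability

$$P_\gamma(u,v)=\frac{\rho_{uv}w_\gamma(u,v)}Q=\frac{g_\gamma(u,v)}{16Q}. \tag{6}$$

By (2), it stays with probability at least $3/4$. We call this Markov chain, absorbed at the sink, the *nominal walk*.

Let $f_\gamma$ be the value of $g_\gamma$. Tokens of $\gamma$ are launched at rate $\nu_\gamma=f_\gamma/(128MH)$, with origin distribution $\pi_\gamma=\mathrm{supply}_\gamma/f_\gamma$.

Start the nominal walk from $\pi_\gamma$. By induction in topological order, it visits a node with outflow $y>0$ with probability $y/f_\gamma$. Its mean holding time there is $16Q/y$. So its expected time at any node other than the sink is at most $16Q/f_\gamma$, and

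$$\mathbb E[\text{travel time}]\le16QM/f_\gamma. \tag{7}$$

Lemma 1(b) gives $\sum_\gamma g_\gamma\le MHx$. Hence, for every arc with $x_{uv}>0$,

$$\sum_\gamma\nu_\gamma\,\frac{16Q}{f_\gamma}\,w_\gamma(u,v)\le\frac{Qx_{uv}}{128\rho_{uv}}\le\frac Q8. \tag{8}$$

The left side of (8) bounds the mean load. Tokens do not move independently, so concentration needs a separate argument.

### C.2 Concentration under collisions

**Lemma 2** (Collision inequality). Let the pairs $(I_u,Y_u)$ be independent, where $I_u$ is a bin or is empty, and $|Y_u|\le1$. Suppose that $\sum_u\mathbb P(I_u=c)\le1/4$ for every bin $c$. Let $Z$ be the sum of $Y_u$ over those $u$ that are alone in a bin, and put $V=\sum_u\mathbb EY_u^2$. Then

$$\ln\mathbb Ee^{\theta(Z-\mathbb EZ)}\le25\theta^2V\qquad(0<\theta\le1/9).$$

*Proof.* Let $Z^{(u)}$ be obtained by replacing $(I_u,Y_u)$ with an independent copy $(I'_u,Y'_u)$. Put $V_+=\sum_u\mathbb E'(Z-Z^{(u)})_+^2$, where $\mathbb E'$ averages over the copy. The exponential Efron–Stein inequality [24, Theorem 2] gives, for $0<\theta<1$,

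$$\ln\mathbb Ee^{\theta(Z-\mathbb EZ)}\le\frac\theta{1-\theta}\ln\mathbb Ee^{\theta V_+}.$$

The replacement affects at most four terms. These are $Y_u$, $Y'_u$, the term $Y_a$ of a node that shared the old bin with $u$ only, and the term $Y_b$ of a node that was alone in the new bin. Therefore

$$(Z-Z^{(u)})^2\le4\big(Y_u^2+Y_u'^2+Y_a^2+Y_b^2\big),$$

where absent terms are zero. A node plays the role of $a$ for at most one $u$. It plays the role of $b$ with total probability at most $1/4$, summed over $u$. It follows that $V_+\le9\sum_uY_u^2+4V$.

By independence and $e^y\le1+2y$ on $[0,1]$, we get $\ln\mathbb Ee^{\theta V_+}\le22\theta V$. Finally, $22/(1-\theta)\le25$. ∎

### C.3 Overloads are rare

**Lemma 3** (Load bound). At any fixed time, the load of a fixed arc exceeds $Q-3$ with probability at most $2e^{-Q/400}$.

*Proof.* Fix the arc $(u^*,v^*)$ and the time $t^*$. For $t\le t^*$, let $\eta_t(\gamma,u)$ be $w_\gamma(u^*,v^*)$ times the probability that the nominal walk from $u$ at time $t$ is at $u^*$ at time $t^*$. Then $\eta_t\in[0,1]$, and it is a martingale along the nominal walk.

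Put $\varphi(y)=y-y^2/4$. On $[0,1]$ this function is $1$-Lipschitz and lies between $3y/4$ and $y$. Define

$$F_t=\sum_{\text{tokens at time }t}\varphi\big(\eta_t(\text{session},\text{position})\big).$$

Condition on the state at time $t<t^*$. Let $F'$ be the corresponding sum, with $\eta_{t+1}$, after forwarding and before launches. For a token $\omega$, let $X_\omega$ be its value of $\eta_{t+1}$ after forwarding, and let $X^0_\omega$ be the value if it stays. By (6),

$$\mathbb EF'-F_t=-\frac14\sum_\omega\operatorname{Var}X_\omega .$$

The token stays with probability at least $3/4$. Cauchy–Schwarz therefore gives $\operatorname{Var}X_\omega\ge\frac34\mathbb E(X_\omega-X_\omega^0)^2$.

Apply Lemma 2 with the pairs (receiver, slot) as bins; its hypothesis follows from (2). Let $Y_u$ be the change in $\varphi(\eta_{t+1})$ that a successful transmission would cause for the token selected by $u$, or zero if none is selected. Then $F'$ equals $Z$ plus a constant. Since $q_{uv}\le\frac43\rho_{uv}$,

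$$V\le\frac43\sum_\omega\mathbb E(X_\omega-X^0_\omega)^2\le2\sum_\omega\operatorname{Var}X_\omega .$$

With $\theta=1/200$, we obtain

$$\ln\mathbb Ee^{\theta(F'-F_t)}\le-\theta V/8+25\theta^2V=0 .$$

Launches are independent of forwarding and independent across nodes. They multiply this exponential moment by at most

$$\exp\Big(2\theta\sum_{\gamma,u}\nu_\gamma\pi_\gamma(u)\,\eta_{t+1}(\gamma,u)\Big).$$

Deletions only decrease $F$. Summing $\sum_u\pi_\gamma(u)\eta_t(\gamma,u)$ over $t$ gives at most $w_\gamma(u^*,v^*)$ times the expected time spent at $u^*$. So $F_0=0$ and (8) yield $\mathbb Ee^{\theta F_{t^*}}\le e^{\theta Q/4}$.

Finally, $F_{t^*}$ is at least $3/4$ of the load. Markov's inequality bounds the required probability by $e^{-\theta Q/2+9\theta/4}\le2e^{-Q/400}$. ∎

A node gains at most three tokens in a step. An overload at $u$ thus requires that one of its arcs had load above $Q-3$ at the start of the step. It also requires that $u$ is addressed or launches a token. This second event is independent of the state and has probability at most $x(\delta\{u\})\le4M^3\lambda_{\min}$. Hence

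$$\varepsilon:=\mathbb P(\text{some overload in an epoch})\le8TM^5\lambda_{\min}e^{-Q/400}. \tag{9}$$

### C.4 Bounding the age

Fix $j$. We attach time stamps to its tokens for the analysis. Put $\tau_j(t)=t$, and $\tau_b(0)=0$ for $b\ne j$. A token launched at $a$ at time $t$ receives the stamp $\tau_a(t)$. When it reaches its sink $b$, the value $\tau_b$ is raised to that stamp if the stamp is larger. Nodes always forward their freshest sample. Thus, if $\tau_b(t)>0$, node $b$ holds a sample taken at time $\tau_b(t)$ or later. Put $\tilde h_b(t)=t-\tau_b(t)$.

Consider first an *ideal process*. It agrees with the real one until the first overload. From then on it makes no overload deletions, and tokens move independently by (6). In this process every token follows the nominal walk, conditionally on the past and on all launch decisions. Let $\alpha_b=\max_{t\le T}\mathbb E\tilde h_b(t)$ in the ideal process, and define

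$$D(\lambda)=\big\lceil(384H+192Q)M/\lambda\big\rceil .$$

Fix $\gamma=(j,b)$, and put $D=D(\lambda_b)$ and $n=\lfloor1/(2\nu_\gamma)\rfloor$. Then $n\nu_\gamma\in[1/3,1/2]$. For $t+D\le T$, let $E_a$ be the event that exactly one token of $\gamma$ is launched in the $n$ steps after time $t$, that its origin is $a$, and that it arrives by time $t+D$.

These events are disjoint. Their conditional probabilities given the past at time $t$ are constants $c_a$. The launch condition has probability at least $n\nu_\gamma(1-n\nu_\gamma)\pi_\gamma(a)\ge\pi_\gamma(a)/6$. Moreover, $D-n\ge32QM/f_\gamma$. By (7) and Markov's inequality, $c:=\sum_ac_a\ge1/12$.

On $E_a$ we have $\tilde h_b(t+D)\le D+\tilde h_a(t)$. In all cases, $\tilde h_b(t+D)\le D+\tilde h_b(t)$. Also, $\tilde h_b(t)\le D$ for $t\le D$. Consequently

$$\alpha_b\le D+c\max_{a\text{ origin}}\alpha_a+(1-c)\alpha_b,\qquad\text{so}\qquad\alpha_b\le12D(\lambda_b)+\max_{a\text{ origin}}\alpha_a .$$

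We have $\alpha_j=0$, and $D(\cdot)$ is nonincreasing. Induction over the layers with Lemma 1(a) gives

$$\alpha_i\le A_{ij}:=12H\,D\big(\lambda_x(i,j)\big).$$

Set $T=4\max_{i\ne j}A_{ij}$, which is $O(QM^2/\lambda_{\min})$. By (9),

$$T\varepsilon=O\big(Q^2M^9e^{-Q/400}/\lambda_{\min}\big).$$

Since $\lambda_x(i,j)\le4M^3\lambda_{\min}$, a sufficiently large absolute $\beta$ makes $T\varepsilon\le1/\lambda_x(i,j)\le A_{ij}$ for all pairs. As $\tilde h_i\le T$ always, the real process satisfies $\mathbb E\tilde h_i(t)\le2A_{ij}$. In particular, $\mathbb P(\tau_i(T)=0)\le2A_{ij}/T\le1/2$.

Let $h_0$ be the true age at the start of the epoch. The true age at time $t$ is at most $\tilde h_i(t)+h_0\mathbf 1\{\tau_i(t)=0\}$, and the stamps are independent of $h_0$. The mean age at the start of the next epoch is thus at most $2A_{ij}+\frac12\mathbb Eh_0$. By induction, $\mathbb Eh_0\le4A_{ij}$ in every epoch, and the mean age never exceeds $6A_{ij}$ steps. Since $H,Q=O(\log M)$ and a step lasts two slots, (3) follows.

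### C.5 Choice of the rates

Let $x^*$ attain (1), and put $x'_e=\min(x^*_e,M/\Phi)$. A cut either contains a truncated link or keeps its weight, so $\lambda_{x'}\ge\min(\lambda_{x^*},M/\Phi)$. Choose a rational $x$ with $x'/2\le x\le x'$. Then

$$\frac1M\sum_{i\ne j}\frac1{\lambda_x(i,j)}\le4\Phi .$$

In particular $\lambda_{\min}\ge1/(4M\Phi)$, so $\max_ex_e\le M/\Phi\le4M^2\lambda_{\min}$. The policy is oblivious, and summing (3) gives $L^\pi\le4C\sigma^2\Phi\log^2M$. ∎

## Appendix D. Proof of Theorem 3

*Comparison of $\Psi$ and $\Phi$.* Take an optimal $x$ in (1) and put $r_i=\kappa_i$. A component $D$ of $\mathcal G-S$ with $|D|\le M/2$ has $\max_Dr\le x(\delta D)$. These cut weights sum to at most $|S|$, because all their links end in $S$. There is at most one larger component, and it contributes at most one. So $r$ is feasible in (4), and (5) gives $\Psi\le2\Phi$.

*Trees.* Now let $r$ attain (4), and fix a root $o$. Put $\mathcal V_t=\{i:r_i\ge2^{-t}\}$ for $t=0,1,\dots$, stopping when $\mathcal V_t=\mathcal V$. Let $n_t(S)$ count the components of $\mathcal G-S$ that meet $\mathcal V_t$. By (4), $\sum_t2^{-t}n_t(S)\le4|S|$. For a spanning tree $\mathcal T$, let $\mathcal T_t$ be its minimal subtree containing $\mathcal V_t\cup\{o\}$.

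Given node weights $y\ge0$, insert the nodes in increasing order of weight. At each insertion, extend a spanning forest of the induced subgraph. This produces a tree $\mathcal T$ such that $\mathcal T-S$ and $\mathcal G-S$ have the same components for every level set $S=\{v:y_v>z\}$. We claim that

$$\sum_{v\in S}\deg_{\mathcal T_t}(v)\le2|S|+n_t(S). \tag{10}$$

Root the tree at $o$. The nodes of $S$ have at most $|S|$ parent edges. Each of their child edges in $\mathcal T_t$ enters either a node of $S$ or a component of $\mathcal T-S$, and no component is entered twice. At most $n_t(S)$ of these components meet $\mathcal V_t$. By minimality of $\mathcal T_t$, each of the other entered components contains the parent of some node of $S$. Every node of $S$ has at most one parent, so at most $|S|$ child edges are not counted by $n_t(S)$. This proves (10).

Multiply (10) by $2^{-t}$, sum over $t$, and integrate over $z\ge0$:

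$$\sum_vy_v\sum_t2^{-t}\deg_{\mathcal T_t}(v)\le8\sum_vy_v .$$

By the minimax theorem, some random spanning tree satisfies $\sum_t2^{-t}\mathbb E\deg_{\mathcal T_t}(v)\le8$ for every $v$.

We now use the rounding theorem of [25]. Suppose that link weights in $[0,1]$ give weight at least one to every cut separating a terminal set, and have degrees at most integers $b_v$. Then some tree connects the terminals with degrees at most $2b_v+3$. Applied to the link marginals of $\mathcal T_t$, it gives trees $\mathcal F_t$ containing $\mathcal V_t\cup\{o\}$ with

$$\sum_t2^{-t}\deg_{\mathcal F_t}(v)\le2\cdot8+5\cdot2=26\qquad\text{for every }v. \tag{11}$$

*Schedule.* Odd slots collect samples at $o$ along any spanning tree, in cycles of $2M$ odd slots. Number the other nodes $1,\dots,M-1$. The sample of node $m$ moves one hop per odd slot without waiting, timed to arrive in odd slot $M+m$ of the cycle. Packets in flight are always at different depths, so none collide. Every age at $o$ is therefore $O(M)$.

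Number the even slots consecutively. In increasing order of $t$, give each edge of $\mathcal F_t$ a residue class modulo $P_t=64\cdot2^t$, disjoint from the classes already assigned at its endpoints. Earlier moduli divide $P_t$, and by (11) they block a fraction at most $52/64$ of the residues. A free class therefore exists, and every even slot carries a matching.

In the $m$-th block of $P_t$ even slots, an edge of $\mathcal F_t$ from depth $d$ to depth $d+1$ sends the freshest sample of source $m-d$ modulo $M$. Each source leaves $o$ once every $M$ blocks and then advances one level per block. Thus every $i\in\mathcal V_t$ has all ages $O(M2^t)$.

Taking the least such $t$ gives $h_{ij}=O(M/r_i)$, and hence $L^\pi=O(\sigma^2\Psi)$. Theorem 1 and $\Psi\le2\Phi$ complete the proof. ∎
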